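# Iterative Message Passing Algorithm for Length-bounded Vertex-disjoint Paths with Cofacial Terminals in Undirected Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Min-sum message passing is known to find $k$ vertex-disjoint $s$-$t$ paths of least total weight. If each path must instead meet its own length bound, the problem is NP-hard, even for two paths in an undirected planar graph with all terminals on one face. For that setting, van der Holst and de Pina gave a pseudo-polynomial algorithm for $k=2$ in 2002. We give one for every fixed $k$. It needs only that each terminal pair, with at most one exception, lies on some common face. The algorithm passes min-sum messages indexed by unions of few intervals in the depth-first order of a shortest-path tree, and it is exact after $O(\log n)$ iterations. For terminals on one face and nonnegative integer weights less than $W$, it runs in time $(nW)^{O(d)}$ for any number of pairs, where $d$ is the nesting depth of the pairs. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor. Under the same hypothesis, a class of one-face terminal patterns therefore admits a pseudo-polynomial algorithm if and only if its depth is bounded.

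**Key words:** Message-passing algorithm, Length-bounded disjoint paths, Planar graph, Pseudo-polynomial time

## I. Introduction

Min-sum belief propagation (BP) minimizes a sum of local costs by repeatedly combining tables of partial optima. It is exact on trees. On graphs with cycles it has been proved correct for bipartite matching [1], for minimum cost flow [9], and for a family of problems with tight linear relaxations [16], in each case when the optimum is unique.

Dai, Guo, Gutin, Zhang and Zhang [6] studied BP for finding $k$ internally vertex-disjoint $s$-$t$ paths of least total weight in a digraph. They put forward the goal of proving message passing correct for NP-hard problems. The total-weight problem is, however, a minimum cost flow problem and is solvable in polynomial time [19]. The hardness result cited in [6], due to Itai, Perl and Shiloach [12], concerns the version in which the length of *each* path is bounded. This version models routes that must all meet a delay requirement, and it is the subject of the present paper.

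For the total weight, much is known even when the terminals are paired in advance. In undirected planar graphs with all terminals on one face, there are polynomial algorithms for three pairs [13], for a fixed number of pairs with small weights [7], and for any number of pairs in the cyclic order $s_1,t_1,\dots,s_k,t_k$ [4]. These address a question of Colin de Verdière and Schrijver [5]. In general undirected graphs, Björklund and Husfeldt [2] gave a randomized algorithm for two pairs with unit weights, and Zhao and Xiao [20] recently solved the problem for every fixed $k$.

These methods do not control the individual lengths. In general graphs the length-bounded problem is strongly NP-hard already for two paths [14]. For undirected planar graphs with all terminals on one face, van der Holst and de Pina [10] proved strong NP-hardness when $k$ is part of the input, and they gave a pseudo-polynomial algorithm for $k=2$. Kobayashi and Sommer [13] studied two paths in graphs of small treewidth. To our knowledge, no pseudo-polynomial algorithm for the one-face problem was known for any $k\ge 3$.

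### A. Our Contributions

We give a pseudo-polynomial algorithm for the problem of van der Holst and de Pina for every fixed $k$. The result extends to undirected planar instances in which different pairs lie on different faces and one pair is placed arbitrarily.

For one face, we show that the complexity is governed by the nesting depth $d$ of the pairs rather than by their number. The running time is $(nW)^{O(d)}$. Under the Exponential Time Hypothesis (ETH), every pattern of large depth $d$ requires time $n^{\Omega(d)}$, even with unit weights. For bounded depth we also obtain a fully polynomial approximation scheme for minimizing the longest path, and a strongly polynomial algorithm for the total weight.

Our algorithm uses a factor graph of the same shape as that of [6], but it is not loopy BP: its messages belong to sets of vertices. The main step is a structure theorem. One ordering of the vertices, computed in advance, allows some optimal solution to be split recursively into unions of few intervals, with few solution edges leaving each part.

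Three ingredients come from earlier work. Recursion over unions of few intervals is how multiple context-free grammars are parsed [18]. Marx and Pilipczuk [15] recurse over the separators of a planar graph defined by an unknown solution. Choosing disjoint paths with the fewest edges outside a given subgraph is a standard device in graph minor theory [17].

## II. Preliminaries

### A. Problem Statement

Throughout, $G=(V,E)$ is a simple connected undirected graph of order $n$, drawn on the sphere without crossings. Each edge $e$ has a nonnegative integer weight $w_e$, and $W=1+\max_e w_e$. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$.

We are given $k\ge2$ pairs $(s_i,t_i)$ of terminals, all distinct. A *linkage* $L$ is the union of vertex-disjoint paths $P_1,\dots,P_k$, where $P_i$ joins $s_i$ to $t_i$. The *length-bounded disjoint paths problem* (LBDP) asks for a linkage with $w(P_i)\le b_i$ for given bounds $b_1,\dots,b_k$. We solve the more general problem

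$$\min_L\ \sum_{i=1}^k \phi_i\big(w(P_i)\big), \tag{1}$$

where each $\phi_i:\{0,\dots,nW\}\to\mathbb{Q}\cup\{+\infty\}$ is a given nondecreasing function. LBDP is the case in which $\phi_i$ is $0$ up to $b_i$ and $+\infty$ beyond it. Running times count arithmetic operations.

An instance is *almost cofacial* if, for every pair with at most one exception, some face is incident with both $s_i$ and $t_i$. Every face is an open disc. For each non-exceptional pair, fix such a face and an occurrence of each terminal on its boundary walk. Join the two occurrences by a *chord* $e_i$ inside the face. Chords are not edges of $G$. If two chords of one face have alternating ends, then no linkage exists, by the Jordan curve theorem. We may therefore assume that the chords are pairwise disjoint.

A sequence of distinct chords of a face $F$ is *nested* if every chord other than the first and last separates its predecessor from its successor within $F$. Let $d_F$ be the greatest length of such a sequence. Let $h$ be the number of faces that contain chords, and define the *depth* as

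$$d=\sum_F d_F .$$

Thus $1\le h\le d\le k$. A *one-face instance* has $h=1$ and no exceptional pair, and its *pattern* is its diagram of non-crossing chords. The cyclic order $s_1,\dots,s_k,t_k,\dots,t_1$ has depth $k$, while $s_1,t_1,\dots,s_k,t_k$ has depth $2$.

### B. Tree order

Fix a shortest-path tree $T$ of $G$ rooted at $s_1$. The *tour* of $T$ starts at $s_1$ along an edge of $T$. Whenever it arrives at a vertex, it leaves along the next edge of $T$ in clockwise order. It stops after traversing every edge of $T$ twice.

Number the vertices $1,\dots,n$ in the order of their first visits. A *$c$-block* is a nonempty set of vertices that is the union of at most $c$ intervals in this numbering.

### C. Two results on treewidth

**Theorem 2.1** (Demaine, Fomin, Hajiaghayi and Thilikos [8]): If every vertex of a planar graph is within distance $r\ge1$ of one of $h$ specified vertices, then the graph has treewidth $O(r\sqrt h)$.

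**Theorem 2.2** (Bodlaender [3]): A graph of order $N$ and treewidth $t$ has a tree decomposition of width at most $3t+2$ whose tree is rooted, binary and of height $O(\log N)$.

## III. Min-Sum Algorithm for LBDP

### A. Factorized optimization problem

Give each edge $e$ a variable $x_e$. Its value is either *unused*, or a direction of $e$ together with a label $(i,\ell)$, where $1\le i\le k$ and $0\le\ell\le nW$. The label means that $e$ lies on $P_i$ and that the part of $P_i$ up to and including $e$ has weight $\ell$.

Each vertex $v$ has a factor $\psi_v$ depending on the edges incident with $v$. It equals $+\infty$ except in the following cases.

- If $v$ is not a terminal, then $\psi_v=0$ when no incident edge is used. Also $\psi_v=0$ when exactly two are used, one entering with a label $(i,\ell)$ and one, say $e$, leaving with label $(i,\ell+w_e)$.
- If $v=s_i$, then $\psi_v=0$ when exactly one incident edge $e$ is used and it leaves with label $(i,w_e)$.
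- If $v=t_i$, then $\psi_v=\phi_i(\ell)$ when exactly one incident edge is used and it enters with label $(i,\ell)$.

Suppose that $\sum_v\psi_v(x)$ is finite. The used edges then form disjoint directed paths and cycles. The path from $s_i$ keeps the index $i$, so it ends at $t_i$, and its last label records its weight. Discarding the cycles leaves a linkage of cost $\sum_v\psi_v(x)$. Conversely, every linkage gives an assignment of the same cost. Hence (1) is equivalent to minimizing $\sum_v\psi_v(x)$.

### B. Algorithm

Fix an integer $c\ge2$. A *state* is a pair $(X,\sigma)$, where $X$ is a $c$-block and $\sigma$ assigns values to the edges of $\delta(X)$, with at most $c$ of them used. Two states $(Y,\alpha)$ and $(Z,\beta)$ *merge to* a state $(X,\sigma)$ if

- $X$ is the disjoint union of $Y$ and $Z$,
- $\alpha$ and $\beta$ agree on the edges between $Y$ and $Z$, and
- $\sigma$ agrees with $\alpha$ on $\delta(X)\cap\delta(Y)$ and with $\beta$ on $\delta(X)\cap\delta(Z)$.

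---

**Algorithm 1** Min-sum message passing on blocks

1. For every state $(X,\sigma)$, set $m^0_X(\sigma)=\psi_v(\sigma)$ if $X=\{v\}$, and $m^0_X(\sigma)=+\infty$ if $|X|>1$.
2. For $q=1,\dots,Q$ and every state $(X,\sigma)$, set
$$m^q_X(\sigma)=\min\Big\{m^{q-1}_X(\sigma),\ \min\big(m^{q-1}_Y(\alpha)+m^{q-1}_Z(\beta)\big)\Big\},$$
where the inner minimum is over all pairs of states that merge to $(X,\sigma)$.
3. If $m^Q_V(\emptyset)=+\infty$, report that no linkage has finite cost. Otherwise trace back the minimizing choices and return the resulting linkage.

---

There are at most $(n+1)^{2c}$ blocks, and each belongs to at most $(2k|E|(nW+1)+1)^c$ states. One iteration therefore takes time $(nW)^{O(c)}$.

### C. Results

**Theorem 3.1:** There is an absolute constant $C$ with the following property. For every almost cofacial instance on an undirected planar graph, Algorithm 1 with $c=\lceil Cd\sqrt h\,\rceil$ and $Q=\lceil C\log n\rceil$ solves (1) exactly. The running time is $(nW)^{O(d\sqrt h)}$.

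The optimum need not be unique.

**Corollary 3.2:** In undirected planar graphs, LBDP is solvable in time $(nW)^{O(k^{3/2})}$ on almost cofacial instances. On one-face instances of depth $d$, with any number of pairs, it is solvable in time $(nW)^{O(d)}$.

**Theorem 3.3:** Assume ETH. There are constants $\gamma>0$ and $d_0$ such that, for every fixed pattern of depth $d\ge d_0$, LBDP on one-face instances with that pattern and unit weights cannot be solved in time $O(n^{\gamma d})$.

These two bounds give the following classification.

**Corollary 3.4:** Assume ETH, and let $\mathcal C$ be any class of non-crossing patterns. LBDP on undirected planar one-face instances with patterns in $\mathcal C$ has a pseudo-polynomial algorithm if and only if the depths in $\mathcal C$ are bounded.

## IV. Proof of Correctness and Convergence

A *hierarchy* on a set is a rooted binary tree of subsets. Its root is the whole set, its leaves are singletons, and every other member is the disjoint union of its two children. A *$c$-decomposition* of a linkage $L$ is a hierarchy on $V$ in which every member $X$ is a $c$-block and $\delta(X)$ contains at most $c$ edges of $L$.

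The first lemma shows that the algorithm does not need to know such a decomposition.

**Lemma 4.1:** If some optimal linkage has a $c$-decomposition of height at most $Q$, then Algorithm 1 solves (1). If no linkage has finite cost, then the algorithm reports this.

*Proof:* We claim that every finite message $m^q_X(\sigma)$ equals $\sum_{v\in X}\psi_v(x)$ for some assignment $x$ to the edges meeting $X$ that extends $\sigma$. This holds for $q=0$. In a merge, the assignments for $Y$ and $Z$ share only the edges between $Y$ and $Z$, on which they agree. So the claim follows by induction. In particular, a finite value of $m^Q_V(\emptyset)$ is the cost of the linkage returned.

Now let $x^*$ encode an optimal linkage with the stated decomposition. For each member $X$, the restriction $\sigma_X$ of $x^*$ to $\delta(X)$ gives a state. The states of two children merge to the state of their parent. By induction,
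$$m^q_X(\sigma_X)\le\sum_{v\in X}\psi_v(x^*)$$
whenever the subtree below $X$ has height at most $q$. Taking $X=V$ completes the proof. ■

For $v\in V(L)\setminus\{s_1\}$, let $p(v)$ be the nearest proper ancestor of $v$ in $T$ that lies on $L$. It exists because $s_1\in V(L)$. Call $L$ *taut* if, whenever $v$ and $p(v)$ lie on the same path $P_i$, the path of $T$ between them is a single edge of $P_i$.

**Lemma 4.2:** If a linkage exists, then some optimal linkage is taut.

*Proof:* Choose an optimal linkage $L$ with the fewest edges outside $T$. Suppose that $v$ and $u=p(v)$ lie on $P_i$ and that the path $R$ of $T$ between them is not an edge of $P_i$.

The inner vertices of $R$ avoid $L$. Replacing the subpath $P_i[u,v]$ by $R$ therefore gives another linkage. Since $u$ is an ancestor of $v$, the path $R$ is a shortest $u$-$v$ path in $G$. So $w(P_i)$ does not increase, the other paths are unchanged, and the new linkage is optimal.

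The cycle $R\cup P_i[u,v]$ has an edge outside $T$, and that edge lies in $P_i[u,v]$. Thus the new linkage has fewer edges outside $T$, a contradiction. ■

Fix a taut linkage $L$. In the plane graph $L\cup T$, contract the edge from each vertex outside $L$ to its parent. Call the resulting plane graph $H$, and let $T'$ be the image of $T$.

Each contracted subtree contains exactly one vertex of $L$, so we identify $V(H)$ with $V(L)$. The tree $T'$ spans $H$ and joins each $v\ne s_1$ to $p(v)$. Tautness now says that

$$\text{every } P_i \text{ is an induced path of } H. \tag{2}$$

The deletions and contractions do not touch the open faces of $G$ or the chords inside them. Each face of $G$ lies within one face of $H$. *Mark* the faces of $H$ that contain a chord; there are at most $h$ of them.

**Lemma 4.3:** In the vertex-face incidence graph of $H$, every vertex of $H$ is within distance $2d+1$ of a marked face.

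*Proof:* Let $H^+$ be $H$ with the chords added as edges. For each non-exceptional pair, let $C_i=P_i+e_i$. These cycles are pairwise disjoint, and by (2) each is an induced subgraph of $H^+$.

First let $v_1$ lie on a cycle $C_{i_1}$. Of the two open discs bounded by $C_{i_1}$, choose one, $\Delta_1$, that avoids the exceptional path if there is one.

Suppose that $v_j\in V(C_{i_j})$ and an open disc $\Delta_j\subseteq\Delta_1$ bounded by $C_{i_j}$ have been chosen. Let $f_j\subseteq\Delta_j$ be a face of $H^+$ incident with $v_j$. There are two cases.

- *All vertices incident with $f_j$ lie on $C_{i_j}$.* Since the cycle is induced, it contains the whole boundary of $f_j$. Hence $f_j=\Delta_j$. This face is incident with the chord $e_{i_j}$, so it lies in a marked face of $H$. We stop.
- *Some vertex $v_{j+1}$ incident with $f_j$ is not on $C_{i_j}$.* Then $v_{j+1}\in\Delta_j$, so it is not on the exceptional path. It lies on a cycle $C_{i_{j+1}}\subseteq\Delta_j$. Let $\Delta_{j+1}\subsetneq\Delta_j$ be the open disc bounded by this cycle, and continue.

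The cycles visited are distinct, so the process stops after some number $m$ of steps. We claim that $m\le d$.

Let $j<j'<j''$ be steps whose chords lie in the same face $F$ of $G$. The disc $\Delta_{j'}$ contains $C_{i_{j''}}$ and avoids $C_{i_j}$. Its boundary meets $F$ only in the chord $e_{i_{j'}}$. Hence this chord separates $e_{i_j}$ from $e_{i_{j''}}$ within $F$. The visited chords of $F$ thus form a nested sequence, and there are at most $d_F$ of them. Summing over $F$ gives $m\le d$.

In the sequence $v_1,f_1,v_2,\dots,v_m,f_m$, replace each $f_j$ by the face of $H$ that contains it. This gives a walk of length at most $2d-1$ from $v_1$ to a marked face.

Finally, let $v$ lie on the exceptional path $P$, and let $f$ be a face of $H$ incident with $v$. Suppose that all vertices of $f$ lie on $P$. By (2), the boundary of $f$ is then contained in $P$. A path does not separate the sphere, so $H=P$, contrary to $k\ge2$. Hence $f$ is incident with a vertex of some $C_i$, and two more steps suffice. ■

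The next lemma is the structure theorem behind the algorithm.

**Lemma 4.4:** Every taut linkage of an almost cofacial instance has a $c$-decomposition of height $O(\log n)$ with $c=O(d\sqrt h)$.

*Proof:* We decompose an auxiliary cubic graph and transfer the decomposition to $G$.

*Step 1: the cubic graph.* Draw a small circle $O_v$ around each vertex $v$ of $H$ and erase its interior. Let $K$ be the resulting cubic plane multigraph. Its vertices are the $O(n)$ points where edges of $H$ meet the circles. Its edges are the arcs of the circles and the shortened edges of $H$. The faces of $K$ correspond to the vertices and faces of $H$. If a vertex and a face of $H$ are incident, then the corresponding faces of $K$ share a vertex.

Put a new vertex, the *centre*, in each face of $K$ and join it to all vertices of that face. In the resulting planar graph, every vertex is within distance $2$ of the centre of some $O_v$. By Lemma 4.3, that centre is within distance $2(2d+1)$ of the centre of a marked face. Theorem 2.1 shows that this graph, and hence $K$, has treewidth $O(d\sqrt h)$.

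*Step 2: a hierarchy on $V(K)$.* Take a tree decomposition of $K$ as in Theorem 2.2, with bags of size at most $b=O(d\sqrt h)$. For a node $z$, let $U_z$ be the set of vertices whose highest bag is at $z$. Let $Y_z$ be the union of these sets over $z$ and its descendants.

Every neighbour of $Y_z$ outside $Y_z$ belongs to the bag at $z$. As $K$ is cubic, $|\delta_K(Y_z)|\le3b$. Every subset of $U_z$ also has at most $3b$ leaving edges.

Split $Y_z$ into $U_z$ and $Y_z\setminus U_z$. Split the latter into the sets $Y_{z'}$ of the children $z'$ of $z$, and halve $U_z$ repeatedly. After omitting empty and repeated sets, we obtain a hierarchy on $V(K)$ of height $O(\log n)$. Each member $Y$ satisfies

$$|\delta_K(Y)|\le 6b. \tag{3}$$

*Step 3: the tour.* Contracting an edge of a plane tree removes the two traversals of that edge from the tour and keeps the order of the others. Each $v\in V(L)\setminus\{s_1\}$ is first reached along the edge from its parent, and this edge is not contracted. Hence the induced tour of $T'$ first visits the vertices of $L$ in increasing order of their numbers.

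Lift this tour to a walk $\tau$ in $K$ by moving clockwise along $O_v$ between consecutive tree edges at $v$. The walk $\tau$ uses each shortened edge of $T'$ twice, each arc of a circle at most once, and no other edge.

Define $\pi:V\to V(K)$ as follows. For $v\in V(L)$, let $\pi(v)$ be the first vertex of $O_v$ on $\tau$. For $u\notin V(L)$, let $\pi(u)=\pi(v)$, where $v$ is the last vertex of $L$ before $u$ in the numbering. Such a vertex exists because $s_1$ has number $1$.

*Step 4: the transfer.* Let $Y$ be a member of the hierarchy, and put $X=\pi^{-1}(Y)$.

Suppose that exactly one of the vertices $j$ and $j+1$ belongs to $X$. Then $j+1\in V(L)$, and the part of $\tau$ between the first visits to $\pi(j)$ and $\pi(j+1)$ uses an edge of $\delta_K(Y)$. For different $j$ these parts of $\tau$ do not overlap. Since $\tau$ uses each edge at most twice, (3) allows at most $12b$ such indices $j$. Thus $X$ is a union of at most $6b+1$ intervals.

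Next, let $uv$ be an edge of $L$ in $\delta(X)$. The subgraph of $K$ formed by $O_u$, $O_v$ and the shortened edge $uv$ is connected and contains $\pi(u)$ and $\pi(v)$. It therefore contains an edge of $\delta_K(Y)$. Since $L$ has maximum degree at most $2$, each edge of $K$ lies in at most two such subgraphs. Hence $\delta(X)$ contains at most $12b$ edges of $L$.

If $Y$ is a singleton, then $X$ is empty or is an interval containing exactly one vertex of $L$. Halve such an interval repeatedly. Every resulting set is an interval with at most two leaving edges of $L$. After omitting empty and repeated sets, we obtain a $12b$-decomposition of height $O(\log n)$. ■

*Proof of Theorem 3.1:* If no linkage has finite cost, Lemma 4.1 applies directly. Otherwise Lemma 4.2 gives a taut optimal linkage. For a large enough absolute constant $C$, Lemma 4.4 gives it a $c$-decomposition of height at most $Q$. Lemma 4.1 then proves correctness. The running time follows from the count of states in Section III-B. ■

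## V. Proof of the Lower Bound

Nested paths can encode a chain of binary vectors.

**Lemma 5.1:** Let $a_{i,r}(z)$ be nonnegative integers, for $1\le i\le d$, $1\le r\le N$ and $z\in\{0,1\}$. There is a one-face instance with $O(dN)$ vertices and $d$ nested pairs whose linkages correspond to the coordinatewise chains $z^1\le\dots\le z^d$ in $\{0,1\}^N$. Under this correspondence,
$$w(P_i)=2N+\sum_{r=1}^N a_{i,r}(z^i_r).$$

*Proof:* Place a vertex $u_{i,r}$ at the point $(2r,2i)$, for $1\le i\le d$ and $0\le r\le N$. Place a vertex $y_{j,r}$ at $(2r-1,2j-1)$, for $1\le j\le d+1$ and $1\le r\le N$. For $z\in\{0,1\}$, add the edge $u_{i,r-1}y_{i+z,r}$ of weight $1+a_{i,r}(z)$ and the edge $y_{i+z,r}u_{i,r}$ of weight $1$. Put $s_i=u_{i,0}$ and $t_i=u_{i,N}$. The straight-line drawing is planar, and the pairs are nested on its outer face.

Each column $\{u_{1,r},\dots,u_{d,r}\}$ meets all $d$ paths of a linkage. So every path has exactly one vertex in each column, and it passes between consecutive columns through a single vertex $y_{j,r}$.

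A step from $u_{i,r-1}$ through $y_{j,r}$ to $u_{i',r}$ has $j\in\{i,i+1\}$ and $i'\in\{j-1,j\}$. Disjoint steps of this form preserve the vertical order, so $i'=i$. Thus $P_i$ uses the vertices $y_{i+z^i_r,\,r}$ for some vector $z^i$, and it has the stated weight. These paths are disjoint exactly when no $i$ and $r$ have $z^i_r=1$ and $z^{i+1}_r=0$. ■

For $d=2$, take $a_{1,r}(z)=p_r(1-z)$ and $a_{2,r}(z)=p_rz$, with both bounds equal to $2N+\frac12\sum_r p_r$. This encodes Partition for the numbers $p_r$. It recovers the known fact that the one-face problem with binary weights is NP-hard for two pairs.

*Proof of Theorem 3.3:* By ETH and the sparsification lemma [11], there is $\eta>0$ such that 3-SAT with $M$ clauses cannot be solved in time $O(2^{\eta M})$. Put $\gamma=\eta/14$ and $d_0=\max\{4,1/\gamma\}$. Fix a pattern of depth $d\ge d_0$, and let $g=\lfloor(d-2)/2\rfloor$. Then $d/g\le5$.

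Given a formula, introduce two binary slack variables for each clause. Require that the values of its literals and slack variables sum to $3$. These $M$ equations are solvable exactly when the formula is satisfiable. Double the number of variables by adding dummy ones. We then have $N=O(M)$ variables, and we may also require that exactly $N/2$ of them equal $1$.

Divide the equations into $g$ groups of size at most $\lceil M/g\rceil$. Within each group, multiply the equations by $1,6,6^2,\dots$ and add them. Every left side lies between $0$ and $5$, so the sum is equivalent to the group. It has the form $\sum_r a_r(z_r)=A$, where $0\le a_r(z)\le\Lambda:=6^{\lceil M/g\rceil}$. Write it as the two inequalities
$$\sum_r a_r(z_r)\le A,\qquad \sum_r\big(\Lambda-a_r(z_r)\big)\le N\Lambda-A.$$

After adding $0\le0$ if needed, we have $d-2$ inequalities. Number them $2,\dots,d-1$. Let inequality $1$ be $\sum_r(1-z_r)\le N/2$, and let inequality $d$ be $\sum_r z_r\le N/2$. Write inequality $i$ as $\sum_r a_{i,r}(z_r)\le A_i$, and apply Lemma 5.1 with the bounds $b_i=2N+A_i$.

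In a chain that meets these bounds, $z^1$ has at least $N/2$ ones and $z^d$ has at most $N/2$. Hence all the $z^i$ are equal, and this vector satisfies every inequality. Conversely, a vector satisfying every inequality gives a constant chain. So the instance is feasible exactly when the formula is satisfiable.

It remains to realize the given pattern. Draw the graph in a disc with its terminals on the boundary, and identify its $d$ pairs with a longest nested sequence of the pattern. No other chord separates two consecutive members of this sequence, since the sequence could then be extended. So every other chord has both ends in one of the $2d$ boundary arcs between the chosen terminals. Realize each such pair by its own edge of weight $1$, drawn close to that arc, and give it the bound $1$.

Join consecutive terminals around the disc by edges of weight $1+\max_i b_i$. These edges make the graph connected, and no feasible path can use them. Finally, subdivide every edge into edges of unit weight.

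The resulting instance has $n\le M^{O(1)}6^{M/g}$ vertices and can be built in time $nM^{O(1)}$. Since $\gamma d\ge1$, an $O(n^{\gamma d})$ algorithm would decide the formula in time
$$M^{O(1)}6^{5\gamma M}\le M^{O(1)}2^{13\gamma M}=O(2^{\eta M}),$$
a contradiction. ■

## VI. Extensions

### A. The version of minimum total weight

**Corollary 6.1:** For almost cofacial instances on undirected planar graphs with nonnegative real weights, a linkage of least total weight can be found with $n^{O(d\sqrt h)}$ additions and comparisons.

*Proof:* Remove $\ell$ from the labels, and let each factor charge the weight of the used edge entering its vertex. Cycles have nonnegative cost and may be discarded. The proofs in Section IV do not use integrality, and there are now $n^{O(c)}$ states. ■

For one face, this extends the polynomial solvability proved in [4] from the order $s_1,t_1,\dots,s_k,t_k$ to all patterns of bounded depth.

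### B. The version of minimum longest path

**Corollary 6.2:** For almost cofacial instances on undirected planar graphs and $0<\varepsilon\le1$, the minimum of $\max_i w(P_i)$ can be approximated within a factor $1+\varepsilon$ in time $(n/\varepsilon)^{O(d\sqrt h)}$.

*Proof:* If all weights are zero, use Theorem 3.1. Otherwise, for each positive edge weight $\mu$, define
$$w'_e=\min\Big\{\Big\lceil\frac{nw_e}{\varepsilon\mu}\Big\rceil,\ n\Big\lceil\frac n\varepsilon\Big\rceil\Big\}.$$
Minimize the longest $w'$-length exactly by trying all common bounds in Theorem 3.1. Return the linkage that is best under $w$.

Let $L^*$ be optimal, with value $\lambda$. If $\lambda=0$, every choice of $\mu$ finds a linkage of value $0$. Otherwise let $\mu\le\lambda$ be the largest edge weight in $L^*$. Each path of $L^*$ then has $w'$-length less than $n\lceil n/\varepsilon\rceil$. So the linkage found for this $\mu$ uses no capped edge, and each of its paths $P$ satisfies
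$$w(P)\le\frac{\varepsilon\mu}{n}\,w'(P)\le\frac{\varepsilon\mu}{n}\Big(\frac{n\lambda}{\varepsilon\mu}+n\Big)\le(1+\varepsilon)\lambda.\qquad■$$

### C. The version of one source and one sink

This is the setting of Itai, Perl and Shiloach [12]. In the next statement, $r=0$ means that $s$ and $t$ share a face.

**Corollary 6.3:** Let $s$ and $t$ be vertices of an undirected plane graph, joined by a curve whose interior meets the drawing only in $r$ vertices. In time $(nW)^{O(k+r)}$ one can find $k$ internally vertex-disjoint $s$-$t$ paths with prescribed length bounds, or decide that none exist.

*Proof:* Let $S$ consist of $s$, $t$ and the $r$ vertices. Cutting a solution at $S$ gives at most $k+r$ pieces. Guess the sequence of pieces of each path, recording the ends, the end edges and the weight of every piece. There are $(nW)^{O(k+r)}$ guesses. Keep those in which each sequence runs from $s$ to $t$ within its bound, no edge belongs to two pieces, and no vertex of $S\setminus\{s,t\}$ is passed twice.

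For each guess, detach the guessed edges from $S$, giving each detached end a new vertex of degree one. Then delete $S$. The curve now lies in a single face, and all new vertices are incident with that face. Reject the guess if the ends of some piece lie in different components.

Otherwise each component is a one-face instance with at most $k+r$ pairs, with the guessed weights as bounds. Solve it by Corollary 3.2, or by a shortest-path computation if it has only one pair. The solutions of these instances concatenate to the required paths, and the correct guess succeeds. ■

## VII. Conclusions

We have shown that min-sum message passing on blocks solves an NP-hard routing problem exactly, in pseudo-polynomial time and $O(\log n)$ iterations. The problem is length-bounded disjoint paths in undirected planar graphs, for any fixed number of pairs of which all but at most one are cofacial. For terminals on one face, the nesting depth determines the exponent up to a constant factor, assuming ETH.

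Each of the two restrictions enters at one place. Lemma 4.2 may traverse a tree path towards the root, so the result does not cover digraphs. Lemma 4.3 needs all but one of the paths to close up into disjoint cycles, so it does not cover arbitrary terminal positions.
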